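\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Restricted isometries inside matrices with the null space property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix with the null space property (NSP) need not be row equivalent to a matrix with the restricted isometry property (RIP). We ask how many of its columns are. We show that every $M\times N$ matrix of rank $M$ with NSP of optimal order, meaning order at least $2$ and proportional to $M/\log(N/M)$, has $cM(N/M)^{c/k}$ columns that satisfy RIP of order $k$ after row operations. This holds for every $k$ and every fixed RIP constant. When $N$ is polynomial in $M$, the exponent $1/k$ is best possible up to a constant factor. For $M\geq C\log N$ we also construct matrices with optimal stable and robust recovery guarantees in which no $CM$ columns can be given RIP of order $C\sqrt{M\log N}$, even if the columns may be rescaled.
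\end{abstract}

\section{Introduction}

In compressed sensing, a signal $x\in\R^N$ is observed through a matrix $\Phi\in\R^{M\times N}$ with $M<N$, and the data $y$ satisfy $\|y-\Phi x\|_2\leq\epsilon$. When $x$ is close to the set $\Sigma_s$ of vectors with at most $s$ nonzero entries, one estimates it by Basis Pursuit:
\begin{equation}\label{equ:bp}
\hat x=\arg\min\|z\|_1\qquad\text{subject to}\qquad\|\Phi z-y\|_2\leq\epsilon.
\end{equation}
The success of \eqref{equ:bp} is usually derived from the null space property (NSP) or from the restricted isometry property (RIP). Both are recalled in Section \ref{sec:prelim}. The following is known about how they compare.

\begin{enumerate}
\item[(1)] RIP with $\delta_{2s}<1/\sqrt2$ implies NSP of order $s$ \cite{CZ}.
\item[(2)] For $N\geq2M$, NSP of order $s$ forces $s\leq CM/\log(N/M)$. Gaussian matrices attain this order for both properties \cite{LN,FR}.
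\item[(3)] Matrices with heavy-tailed or correlated entries can give stable and robust recovery without having RIP \cite{F,DLR,RWY,CM}.
\item[(4)] Row operations preserve NSP but not RIP. Cahill, Chen and Wang \cite{CCW} therefore say that a matrix has \emph{RIP-NSP} if it shares its null space with an RIP matrix. They proved that NSP does not imply RIP-NSP.
\end{enumerate}

The example behind (4) is obtained by attaching $s$ columns to a matrix that has RIP-NSP, so the gap disappears when those columns are deleted. This leaves open how deep the gap goes. It could be that every good sensing matrix is a restricted isometry up to row operations and some exceptional columns. It could also be that some good sensing matrices contain no compressive restricted isometry at all. To decide between these, we measure the largest restricted isometry inside a matrix. Write $\Phi_J$ for the submatrix with columns in $J$.

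\begin{definition}
Let $\Phi\in\R^{M\times N}$ have rank $M$, and let $0<\delta<1$. We denote by $n_k(\Phi,\delta)$ the largest size of a set $J$ such that $\delta_k(U\Phi_J)\leq\delta$ for some invertible $U$. We denote by $n_k^*(\Phi,\delta)$ the largest size of a set $J$ such that $\delta_k(U\Phi_J\Delta)\leq\delta$ for some matrix $U$ with $M$ columns and some diagonal matrix $\Delta$.
\end{definition}

Thus $n_k$ counts the columns of the largest RIP-NSP submatrix, while $n_k^*$ also allows us to discard measurements and rescale columns. Both depend only on $\ker\Phi$. Any $M$ independent columns can be turned into the identity, so $M\leq n_k\leq n_k^*$. The quantity of interest is the compression ratio $n_k/M$.

Our first result derives RIP from NSP. It assumes nothing about column norms, conditioning, or the null space constant.

\begin{theorem}\label{thm:lower}
For all $\beta,\delta\in(0,1)$ there is $c=c(\beta,\delta)>0$ with the following property. Suppose $\Phi\in\R^{M\times N}$ has rank $M$ and NSP of order $s$, where $s\geq2$ and $s\log(N/M)\geq\beta M$. Then for every $k\geq1$,
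\begin{equation}\label{equ:lower}
n_k(\Phi,\delta)\geq cM\left(\frac NM\right)^{c/k}.
\end{equation}
\end{theorem}

By (2), the hypothesis says that the order of NSP is optimal up to the factor $\beta$. The conclusion is that for each fixed $k$, a power of the compression ratio of $\Phi$ is retained by an RIP submatrix.

Our other two results show that little more can be true, even for matrices that have the recovery guarantees of a Gaussian matrix. We call $\Phi$ \emph{robustly optimal} if it has rank $M$, its columns have norm at most $2$, and
\begin{equation}\label{equ:rnsp}
\|x_T\|_2\leq\frac{\gamma}{\sqrt s}\|x_{T^c}\|_1+2\|\Phi x\|_2\qquad\text{for all }x\in\R^N,\ |T|\leq s,
\end{equation}
whenever $0<\gamma<1$, $1\leq s\leq N$ and $M\geq2500\gamma^{-2}s\log(eN/s)$. This robust null space property makes \eqref{equ:bp} stable and robust \cite[Theorem 4.22]{FR}. If $N\geq2M$ and $M\geq C\log N$, such a matrix satisfies the hypothesis of Theorem \ref{thm:lower} with an absolute constant $\beta$. Throughout the paper we put
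$$\kappa=\frac{1+\delta}{1-\delta}.$$

\begin{theorem}\label{thm:tree}
There is an absolute constant $C$ such that, if $2M\leq N\leq M^A$ and $M\geq C\log N$, then some robustly optimal $\Phi\in\R^{M\times N}$ satisfies
\begin{equation}\label{equ:tree}
n_k^*(\Phi,\delta)\leq4kM\left(\frac NM\right)^{C\kappa^4A/k}\qquad\text{for all }k\geq1\text{ and }0<\delta<1.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:free}
For every $\delta\in(0,1)$ there is $C=C(\delta)$ such that, if $N\geq2M$ and $M\geq C\log N$, then some robustly optimal $\Phi\in\R^{M\times N}$ satisfies
$$n_k^*(\Phi,\delta)\leq CM\qquad\text{for all }k\geq C\sqrt{M\log N}.$$
\end{theorem}

To put these together, fix $A$, $\delta$ and a small $\beta$, and let $M,N$ be as in both theorems. Let $n_k$ be the minimum of $n_k(\Phi,\delta)$ over the matrices in Theorem \ref{thm:lower}. Since $n_k$ is nonincreasing in $k$, we obtain
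\begin{align*}
n_k&=M(N/M)^{\Theta(1/k)}&&\text{if }k\log(4k)\leq c\log(N/M),\\
M\leq n_k&\leq CM\log(N/M)&&\text{if }k\geq\log(N/M),\\
n_k&=\Theta(M)&&\text{if }k\geq C\sqrt{M\log N}.
\end{align*}
So optimal NSP forces large restricted isometries of small order, and the effect has almost vanished at order $\log(N/M)$. When $M\geq C\log^3N$, the last line covers $k=2s$, the order used to prove recovery of $s$-sparse signals. At that order the example in \cite{CCW} keeps RIP-NSP on all but $s$ of its columns, whereas ours fails it on every set of more than $CM$ columns.

The closest selection results that we know are restricted invertibility \cite{BT,NY} and the paving theorem \cite{MSS}. The well conditioned sets they produce are linearly independent, and so have at most $M$ columns. Theorem \ref{thm:lower} goes beyond the rank, and in form it resembles the metric Ramsey theorem \cite{BLMN}. Theorem \ref{thm:free} rules out a paving theorem for RIP-NSP at large orders: its matrix needs at least $N/(CM)$ pieces, which is about the number needed to split a generic matrix into bases.

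Some questions remain. We do not know whether the factor $k$ in \eqref{equ:tree} can be removed, or whether the exponent $1/k$ is sharp for all superpolynomial $N$. Our proof of Theorem \ref{thm:lower} also gives no efficient algorithm. Section \ref{sec:prelim} collects definitions and known results, and Section \ref{sec:proof} contains the proofs.

\section{RIP, NSP, and some tools}\label{sec:prelim}

The columns of $\Phi$ are $\phi_1,\dots,\phi_N$, and $x_T$ is the restriction of $x$ to $T$. Logarithms are natural unless a base is shown. A matrix $X$ has singular values $\sigma_1(X)\geq\sigma_2(X)\geq\cdots$, operator norm $\|X\|_{op}$ and Frobenius norm $\|X\|_F$. We also use the norm
$$\|X\|_{(q)}=\Big(\sum_{i\leq q}\sigma_i(X)^2\Big)^{1/2}.$$
Its square is the maximum of $\sum_i\|Xy_i\|_2^2$ over orthonormal families of at most $q$ vectors. It does not increase when rows or columns are deleted. The symbol $\preceq$ is the positive semidefinite order, and $\Bc$ is the Euclidean unit ball of $\R^M$.

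\begin{definition}[NSP]
$\Phi$ has NSP of order $s$ if $\|v_T\|_1<\|v_{T^c}\|_1$ for all nonzero $v\in\ker\Phi$ and all $|T|\leq s$.
\end{definition}

\begin{definition}[RIP]
$\delta_k(\Phi)$ is the least $\delta\geq0$ such that $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\leq\delta\|x\|_2^2$ for all $x\in\Sigma_k$.
\end{definition}

Let $\Phi$ have rank $M$, let $K$ be the convex hull of $\pm\phi_1,\dots,\pm\phi_N$, and let $\|\cdot\|_K$ be the norm with unit ball $K$. Then $\|\Phi x\|_K=\min_{v\in\ker\Phi}\|x+v\|_1$, so NSP of order $s$ gives
\begin{equation}\label{equ:iso}
\|\Phi x\|_K=\|x\|_1\qquad\text{for all }x\in\Sigma_s.
\end{equation}
This is the only consequence of NSP that we use. The next theorem supplies a Euclidean structure to start from. Here $K^\circ$ is the polar of $K$.

\begin{theorem}[Pisier {\cite[Chapter 7]{P89}}]\label{thm:pisier}
There is an absolute constant $C_0\geq1$ such that every symmetric convex body in $\R^M$ has an invertible linear image $K$ with the following property. For each $t\geq1$, the ball $\Bc$ can be covered by at most $e^{C_0M/t}$ translates of $tK$, and also by at most $e^{C_0M/t}$ translates of $tK^\circ$.
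\end{theorem}

We also need some standard probability estimates. Below, $g$ and $g'$ are independent standard Gaussian vectors.

\begin{enumerate}
\item[(F1)] (Concentration \cite{BLM}.) If $f$ is $1$-Lipschitz, then $\Pb(f(g)>\E f(g)+u)\leq e^{-u^2/2}$. If $f$ is also convex and $\xi$ has independent coordinates in $[-a,a]$, then $\Pb(f(\xi)>\E f(\xi)+u)\leq e^{-u^2/(8a^2)}$.
\item[(F2)] (Sudakov \cite{BLM}.) If $y_1,\dots,y_b$ have pairwise distances at least $1$, then $\E\max_i\langle g,y_i\rangle\geq c_S\sqrt{\log b}$, with $c_S>0$ absolute.
\item[(F3)] (Anderson \cite{A}, Talagrand \cite{T}.) If $\Cc$ is a symmetric convex body, then $\Pb(g\in y+\Cc)\leq\Pb(g\in\Cc)$ for all $y$, and $\E\dist(g,\Cc)^2\leq-2\log\Pb(g\in\Cc)$.
\item[(F4)] (Maurey and Pisier \cite{P86}.) If $W:\R^M\to\R^M$ is Lipschitz with derivative $W'$, $\E W(g)=0$, and $\psi$ is a seminorm, then $\E\psi(W(g))\leq\frac\pi2\E\psi(W'(g)g')$.
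\item[(F5)] (Gordon \cite[Chapter 9]{FR}.) Let $Z$ be an $M\times q$ standard Gaussian matrix. For a set $S$ of unit vectors, $\E\inf_{x\in S}\|Zx\|_2\geq\sqrt{M-1}-\E\sup_{x\in S}\langle g,x\rangle$. If $q\geq M$, then $\sqrt q-\sqrt M\leq\E\sigma_M(Z)\leq\E\sigma_1(Z)\leq\sqrt q+\sqrt M$.
\item[(F6)] (Seginer \cite{S}.) If $X$ has i.i.d.\ symmetric entries, then $\E\|X\|_{op}$ is at most an absolute constant times the expectation of the largest Euclidean norm of a row or column of $X$.
\end{enumerate}

\section{Proofs}\label{sec:proof}

\subsection{Optimal NSP forces a large RIP submatrix}

The columns in Theorem \ref{thm:lower} will be drawn at random, from a distribution of the following kind.

\begin{definition}
Let $p,m>0$. A random vector $\theta$ in a Euclidean space is \emph{$(p,m)$-regular} if
$$\E\exp\big(p\langle B\theta,\theta\rangle\big)\leq\exp\Big(\frac pm\tr B\Big)\qquad\text{for all }0\preceq B\preceq I.$$
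\end{definition}

Regularity is preserved by orthogonal projections and by decreasing $m$. For a unit vector, the choice $B=I$ shows that $m$ is at most the dimension. The proof has two halves. We first show that a regular unit vector takes about $me^{cp/k}$ values that form an RIP matrix. We then show that NSP produces a regular vector with $p\geq c\log(N/M)$ and $m\geq cM$.

The potential function in the first lemma is a capped version of the one used by Allen-Zhu, Liao and Orecchia \cite{ALO} to recast the barrier method of \cite{BSS}. Barrier arguments with random increments go back to \cite{SV}.

\begin{lemma}\label{lem:kyfan}
Let $X$ have independent $(p,m)$-regular columns $v_1,\dots,v_\ell$ in a space of dimension at most $\ell$. For $1\leq q\leq\ell$,
$$\E\exp\Big(\frac p{24}\|X\|_{(q)}^2\Big)\leq2^\ell e^{pq\ell/m}.$$
\end{lemma}

\begin{proof}
Put $\tau=2\sqrt{q\ell}/m$ and
$$\Psi(S)=\max\big\{\tr(SW)+6\tau\tr W^{1/2}:\ 0\preceq W\preceq I,\ \tr W\leq q\big\}.$$
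Every feasible $W$ has $\tr W^{1/2}\leq\sqrt{q\ell}$, so $\Psi(0)\leq12q\ell/m$. Also $\|X\|_{(q)}^2\leq\Psi(\sum_jv_jv_j^T)$. We estimate the increase of $\Psi$ when $vv^T$ is added to a fixed $S$, where $v$ is regular.

Let $Y^2$ and $Y_1^2$ be maximizers for $S$ and $S+vv^T$, with $Y,Y_1\succeq0$. The square root has infinite slope at $0$, so $Y$ is invertible. The optimality condition at $Y^2$ gives $\tr[(S+3\tau Y^{-1})(Y_1^2-Y^2)]\leq0$. Hence
\begin{align*}
\Psi(S+vv^T)-\Psi(S)&\leq\|Y_1v\|_2^2-3\tau\tr(Y^{-1}Y_1^2-2Y_1+Y)\\
&=\|Y_1v\|_2^2-3\tau\|(Y_1-Y)Y^{-1/2}\|_F^2.
\end{align*}
Let $\mathcal E=\{z:\langle Yz,z\rangle\leq\tau\}$. For $z\in\mathcal E$, write
$$Y_1v=Yv+(Y_1-Y)(v-z)+(Y_1-Y)z.$$
The last term has squared norm at most $\tau\|(Y_1-Y)Y^{-1/2}\|_F^2$, and $\|Y_1-Y\|_{op}\leq1$. Therefore
\begin{equation}\label{equ:incr}
\Psi(S+vv^T)-\Psi(S)\leq3\|Yv\|_2^2+3\dist(v,\mathcal E)^2.
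\end{equation}

Given $u>0$, set $\alpha=u/\tau$, $z=(I+\alpha Y)^{-1}v$ and $B=\alpha Y(I+\alpha Y)^{-1}$. Diagonalizing $Y$ shows that
$$\|v-z\|_2^2+\alpha\langle Yz,z\rangle=\langle Bv,v\rangle.$$
So $\langle Bv,v\rangle\leq u$ implies $z\in\mathcal E$ and $\dist(v,\mathcal E)^2\leq u$. Since $\tr B\leq\alpha\sqrt{q\ell}=um/2$, regularity and Markov's inequality give $\Pb(\dist(v,\mathcal E)^2>u)\leq e^{-pu/2}$. Integrating, we get $\E\exp(p\dist(v,\mathcal E)^2/4)\leq2$. Regularity also gives $\E\exp(p\|Yv\|_2^2/4)\leq e^{pq/(4m)}$. By \eqref{equ:incr} and Cauchy--Schwarz,
$$\E\exp\Big(\frac p{24}\big(\Psi(S+vv^T)-\Psi(S)\big)\Big)\leq\sqrt2\,e^{pq/(8m)}.$$
Apply this conditionally to $v_1,\dots,v_\ell$ in turn, and use the bound on $\Psi(0)$.
\end{proof}

\begin{proposition}\label{pro:sample}
Let $\theta$ be a $(p,m)$-regular unit vector, let $k\geq2$ and $0<\epsilon<1$, and put $\omega=\exp(\epsilon^2p/(864k))$. If $\omega\geq16$ and $\epsilon^2m\geq432k$, then there are at least $\epsilon^2m\omega/7000$ distinct values of $\theta$ that form the columns of a matrix with $\delta_k\leq\epsilon$.
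\end{proposition}

\begin{proof}
Let $q=\lfloor\epsilon^2m/(432k)\rfloor$ and $\ell=qk$, so that $\epsilon^2m/864\leq\ell\leq\epsilon^2m/432$. Let the columns of $\Theta$ be $n=\lfloor\ell\omega/4\rfloor\geq4\ell$ independent copies of $\theta$. Write $P_S$ for the orthogonal projection onto the span of the columns in $S$. Call $S$ \emph{bad} if $|S|\leq k$ and $\|\Theta_S^T\Theta_S-I\|_{op}>\epsilon$.

We claim that every bad set has a partition $S=S'\cup S''$ with $\|P_{S'}\Theta_{S''}\|_{op}\geq\epsilon/3$. Let $G=\Theta_S^T\Theta_S$ and $d=\|G-I\|_{op}$. The matrix $G-I$ is the average of $G-\Delta G\Delta$ over diagonal sign matrices $\Delta$. So for some partition,
$$d\leq2\|\Theta_{S'}^T\Theta_{S''}\|_{op}\leq2\sqrt{1+d}\,\|P_{S'}\Theta_{S''}\|_{op},$$
and the claim follows from $d>\epsilon$.

Suppose there are $q$ disjoint bad sets. Collect their parts $S'$ in a set $I_1$ and their parts $S''$ in a set $I_2$, and enlarge these to disjoint sets of size $\ell$. Each bad set provides a unit vector $y$ supported on its own $S''$ with $\|P_{I_1}\Theta y\|_2\geq\epsilon/3$. These vectors are orthonormal, so $\|P_{I_1}\Theta_{I_2}\|_{(q)}^2\geq q\epsilon^2/9$.

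For fixed $I_1,I_2$, condition on $\Theta_{I_1}$ and apply Lemma \ref{lem:kyfan}. The last inequality then has probability at most
$$2^\ell\exp\Big(\frac{pq\ell}m-\frac{pq\epsilon^2}{216}\Big)\leq\Big(\frac2{\omega^2}\Big)^\ell.$$
There are at most $\binom n\ell^2\leq(e\omega/4)^{2\ell}$ pairs $I_1,I_2$, and $(e^2/8)^\ell<1$. Hence some realization of $\Theta$ does not have $q$ disjoint bad sets. Delete from it a maximal family of disjoint bad sets. No bad set remains, and at least $n-\ell\geq\ell\omega/8$ columns are left. They are distinct, because two equal columns form a bad set.
\end{proof}

For the second half we need two lemmas. The first says that a regular vector cannot be small against every point of a convex body of large Gaussian measure.

\begin{lemma}\label{lem:gauss}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\theta$ be a $(p,m)$-regular unit vector in $\R^M$ that takes finitely many values, with $m\geq8$. Let $\Cc$ be a symmetric convex body with $\Pb(g\in\Cc)\geq\exp(-c_0m^2/M)$. Then $|\langle y,\theta\rangle|\geq c_0\sqrt p$ for some $y\in\Cc$ and some value of $\theta$.
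\end{lemma}

\begin{proof}
Let $W(x)$ be $x$ minus its nearest point in $\Cc$. This map is odd and $1$-Lipschitz, and it is the gradient of the convex function $\frac12\dist(x,\Cc)^2$. Thus $\E W(g)=0$, and $0\preceq W'\preceq I$ almost everywhere. Gaussian integration by parts and (F3) give
$$\E\tr W'(g)=\E\langle g,W(g)\rangle\leq\sqrt{M\,\E\dist(g,\Cc)^2}\leq\sqrt{2c_0}\,m.$$

Let $\epsilon\leq1/16$ be a small absolute constant, and assume $\sqrt{2c_0}\leq\epsilon$. Take $b=\lfloor e^{\epsilon p}\rfloor$ independent copies $\theta_1,\dots,\theta_b$ of $\theta$, independent of $g$, and put $\psi(x)=\max_i|\langle x,\theta_i\rangle|$. For fixed $0\preceq B\preceq I$,
$$\E\max_i\|B\theta_i\|_2^2\leq\frac1p\log\sum_i\E e^{p\langle B\theta_i,\theta_i\rangle}\leq\epsilon+\frac{\tr B}m.$$
Using (F4) and the usual bound on a maximum of Gaussian variables, we obtain
$$\E\psi(W(g))\leq\frac\pi2\sqrt{2\log(2b)}\ \E\max_i\|W'(g)\theta_i\|_2\leq\pi\sqrt{\epsilon\log(2b)}.$$

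On the other hand, regularity with $B=\theta_i\theta_i^T$ gives $\Pb(|\langle\theta_i,\theta_j\rangle|>1/2)\leq e^{p/m-p/4}\leq e^{-p/8}$ for $i\neq j$. So with probability at least $1/2$, the $2b$ points $\pm\theta_i$ have pairwise distances at least $1$. By (F2), $\E\psi(g)\geq\frac12c_S\sqrt{\log(2b)}$. If $\pi\sqrt\epsilon\leq c_S/4$, then
$$\E\psi(g-W(g))\geq\frac{c_S}4\sqrt{\log(2b)}\geq\frac{c_S}4\sqrt{\epsilon p}.$$
Since $g-W(g)\in\Cc$, it remains to take $c_0\leq c_S\sqrt\epsilon/4$.
\end{proof}

For the rest of this subsection, $\Phi$ satisfies the hypothesis of Theorem \ref{thm:lower} and $L=\log(N/M)$. After a row operation, we may assume that its polytope $K$ has the covering properties in Theorem \ref{thm:pisier}. We have $s\leq M$, because any $M+1$ columns are dependent. By \eqref{equ:iso} and $s\geq2$, the sets $\phi_j+K\subset2K$ have disjoint interiors. So $N\leq2^M$, and in particular $L\leq M$.

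\begin{lemma}\label{lem:subspace}
There is $\eta=\eta(\beta)\in(0,1)$ such that the following holds when $L$ exceeds an absolute constant. For every subspace $E$ with $\dim E\leq\eta M$, fewer than $Ne^{-L/2}$ columns satisfy $\dist(\phi_j,E)\leq\eta\sqrt{M/L}$.
\end{lemma}

\begin{proof}
Let $r=\lfloor s/2\rfloor$, so that $rL\geq\beta M/3$. Suppose the conclusion fails. Since $Ne^{-L/2}=Me^{L/2}$, we can find disjoint sets $J_1,\dots,J_r$ of such columns, each of size $b=\lfloor e^{L/2}\rfloor$. For each word $w\in J_1\times\dots\times J_r$, averaging over signs gives a point $z_w=\frac1r\sum_i\pm\phi_{w_i}\in K$ with
$$\dist(z_w,E)\leq\eta\sqrt{M/(rL)}\leq\eta':=\eta\sqrt{3/\beta}.$$
At most $2^rb^{r/2}$ words differ from a given word in fewer than $r/2$ places. A greedy choice therefore gives at least $(b/4)^{r/2}\geq e^{\beta M/15}$ words that pairwise differ in at least $r/2$ places. By \eqref{equ:iso}, their points satisfy $\|z_w-z_{w'}\|_K\geq1$.

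If $\eta'\leq1/8$, then $E+\eta'\Bc$ is covered by at most $e^{8C_0\eta'M}$ sets of the form $y+E+K/8$. Move each point $z_w$ in one such set to $y+E$, by a vector in $K/8$. In the norm $\|\cdot\|_K$, the moved points have pairwise distances between $3/4$ and $9/4$. Comparing volumes in $y+E$ shows that there are at most $7^{\dim E}$ of them. Hence $e^{\beta M/15}\leq e^{8C_0\eta'M}7^{\eta M}$, which is false for small $\eta$.
\end{proof}

We now choose the row operation and the distribution on the columns together, by solving one extremal problem. The idea of selecting a Euclidean structure by maximizing a determinant is that of John and Lewis; see \cite[Chapter 3]{P89}.

\begin{proposition}\label{pro:regular}
Suppose $L$ is large enough in terms of $\beta$ and $\delta$. Then there are an invertible matrix $U$ and a random index $j$ such that $1\leq\|U\phi_j\|_2^2\leq1+\delta/4$ always, and $U\phi_j/\|U\phi_j\|_2$ is $(p,m)$-regular with $p\geq cL$ and $m\geq cM$. Here $c=c(\beta,\delta)>0$.
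\end{proposition}

\begin{proof}
New constants in this proof depend only on $\beta$ and $\delta$.

\medskip\noindent\textbf{Step 1: The extremal problem}

Define
$$f(u)=\exp\Big(\frac L4(1+u)^{-1/10}\Big),\qquad u_j(Q)=\frac LM\langle Q\phi_j,\phi_j\rangle,\qquad a=\frac L{2\eta M}.$$
Let $Q$ maximize
$$F(Q)=(\det Q)^a\sum_{j=1}^Nf(u_j(Q))\qquad\text{over }0\preceq Q\preceq I.$$
Put $U=Q^{1/2}$ and $u_j=u_j(Q)$, and let $\mu$ be the probability distribution with $\mu(j)$ proportional to $f(u_j)$. Since $1\leq f\leq e^{L/4}$ and $F(Q)\geq F(I)$, we have
$$\det Q\geq e^{-\eta M/2}\qquad\text{and}\qquad\mu(j)\leq e^{L/4}/N.$$
The eigenvectors of $Q$ with eigenvalues below $1/2$ thus span a space $E$ of dimension at most $\eta M$. Moreover $\dist(\phi_j,E)^2\leq2u_jM/L$. By Lemma \ref{lem:subspace},
$$\mu\{j:u_j\leq\eta^2/2\}\leq e^{-L/4}\leq1/2.$$
Let $R_i=\frac12\eta^2(1+\delta/4)^i$ for $i\geq0$. The series $\sum_iR_i^{-1/10}$ converges, so for some $R=R_i$ the set
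$$S=\{j:R<u_j\leq(1+\delta/4)R\}$$
has mass $w:=\mu(S)\geq cR^{-1/10}$. Write $\theta_j=U\phi_j/\|U\phi_j\|_2$, and let $\theta=\theta_j$ with $j$ drawn from $\mu$ conditioned on $S$.

\medskip\noindent\textbf{Step 2: $\theta$ is regular}

Given $0\preceq B\preceq I$, compare $Q$ with the feasible matrix $Q'=U(I-B/2)U$. We have $\det Q'\geq e^{-\tr B}\det Q$ and $u_j(Q')=u_j(1-\frac12\langle B\theta_j,\theta_j\rangle)$. By convexity of $\log f$,
$$\log\frac{f(u_j(Q'))}{f(u_j)}\geq\frac L{80}\,\frac{u_j}{(1+u_j)^{11/10}}\,\langle B\theta_j,\theta_j\rangle.$$
The right side is nonnegative for all $j$. For $j\in S$ it is at least $p\langle B\theta_j,\theta_j\rangle$ with $p=c_1LR^{-1/10}$, because $R\geq\eta^2/2$. So $F(Q')\leq F(Q)$ yields
$$1-w+w\,\E e^{p\langle B\theta,\theta\rangle}\leq e^{a\tr B}.$$
By Bernoulli's inequality,
$$\E e^{p\langle B\theta,\theta\rangle}\leq1+\frac{e^{a\tr B}-1}w\leq e^{(a/w)\tr B}.$$
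As $pw/a\geq c_2MR^{-1/5}$, the vector $\theta$ is $(p,m)$-regular with
\begin{equation}\label{equ:pm}
p=c_1LR^{-1/10},\qquad m=c_2MR^{-1/5}.
\end{equation}

\medskip\noindent\textbf{Step 3: $R$ is bounded}

We start with a crude bound. For $t=2C_0M$, Theorem \ref{thm:pisier} covers $\Bc$ by a single translate of $tK^\circ$. By symmetry $\Bc\subset tK^\circ$, that is, $K\subset2C_0M\Bc$. Hence $R\leq4C_0^2ML\leq4C_0^2M^2$, and $m\geq cM^{3/5}$. Since $M\geq L$ is large, we get $m\geq8$ and $c_0m^2/(2M)\geq\log(4/3)$.

Now take $t=2C_0M^2/(c_0m^2)\geq1$ and $\Cc=2t\sqrt M\,U^{-1}K^\circ$. The ball $2\sqrt M\Bc$ has Gaussian measure at least $3/4$. It is contained in $2\sqrt MU^{-1}\Bc$, and so is covered by at most $e^{C_0M/t}$ translates of $\Cc$. By (F3),
$$\Pb(g\in\Cc)\geq\tfrac34e^{-C_0M/t}\geq e^{-c_0m^2/M}.$$
For $y\in\Cc$ and $j\in S$, we have $|\langle y,U\phi_j\rangle|\leq2t\sqrt M$ and $\|U\phi_j\|_2^2\geq RM/L$. Lemma \ref{lem:gauss} therefore gives $c_0\sqrt p\leq2t\sqrt{L/R}$. By \eqref{equ:pm}, this reads
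$$R^{-1/20}\leq CR^{2/5}R^{-1/2},$$
so $R\leq C^{20}$. Thus $p\geq cL$ and $m\geq cM$. Multiplying $U$ by $\sqrt{L/(RM)}$ gives the stated column norms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $n_1\geq n_2$, we may assume $k\geq2$. Let $C=C(\beta,\delta)$ be large. If $L\leq Ck$, then \eqref{equ:lower} follows from $n_k\geq M$ once $c$ is small. If $L>Ck$, apply Proposition \ref{pro:regular}, and then Proposition \ref{pro:sample} with $\epsilon=\delta/2$. We obtain a set $J$ with $|J|\geq cMe^{cL/k}$ whose normalized columns $U\phi_j/\|U\phi_j\|_2$ have $\delta_k\leq\delta/2$. For $x\in\Sigma_k$ it follows that
$$(1-\delta/2)\|x\|_2^2\leq\|U\Phi_Jx\|_2^2\leq(1+\delta/2)(1+\delta/4)\|x\|_2^2\leq(1+\delta)\|x\|_2^2.\qedhere$$
\end{proof}

\subsection{Optimal matrices with no large RIP submatrix}

Both examples have the form
\begin{equation}\label{equ:model}
\Phi=\frac1{\sqrt M}(G+\Gamma H),
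\end{equation}
where $G$ and $\Gamma$ are independent standard Gaussian matrices with $M$ rows, and $H$ is a fixed matrix with $N$ columns of norm at most $1$. The term $G$ is responsible for recovery. The term $\Gamma H$ creates correlations that can be found in every large set of columns. We write $\langle x,y\rangle_H=\langle x,y\rangle+\langle Hx,Hy\rangle$. If $x_1,\dots,x_q$ are nonzero and orthogonal for this inner product, then the vectors $\sqrt M\Phi x_i/\|x_i\|_H$ are independent and standard Gaussian.

It is well known that correlations of this kind do not harm recovery \cite{RWY,CM}. We include a proof of the version that we need.

\begin{lemma}\label{lem:rnsp}
If $N\geq2M$ and $M\geq C\log N$ for a large absolute constant $C$, then \eqref{equ:model} is robustly optimal with probability at least $3/4$.
\end{lemma}

\begin{proof}
Fix admissible $s$ and $\gamma$. Let $S$ be the set of $x$ such that $\|x\|_H=1$ and $\|x_T\|_2>\gamma s^{-1/2}\|x_{T^c}\|_1$ for some $|T|\leq s$. On $S$ we have $\|x\|_2\leq1$ and $\|x\|_1\leq2\sqrt s/\gamma$. The coordinates of $\xi=g+H^Tg'$ have variance at most $2$, so $\E(|\xi_j|-a)_+^2\leq8e^{-a^2/4}$. With $a=2\sqrt{\log(eN/s)}$,
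$$\E\sup_{x\in S}\langle\xi,x\rangle\leq\frac{2a\sqrt s}\gamma+\big(8Ne^{-a^2/4}\big)^{1/2}\leq\frac6\gamma\sqrt{s\log(eN/s)}\leq\frac{\sqrt M}8.$$
Apply (F5) and (F1) to the matrix $[G\ \Gamma]$ and the unit vectors $(x,Hx)$. With probability at least $1-e^{-M/128}$ we get $\|\Phi x\|_2\geq1/2$ on $S$, which implies \eqref{equ:rnsp}. It suffices to treat the smallest admissible $\gamma$ for each of at most $M$ values of $s$. Finally, the columns have norm at most $2$ with probability at least $1-Ne^{-M/8}$, and the rank is $M$ almost surely.
\end{proof}

The difficulty is that $U$ and $J$ are chosen after $\Phi$. We deal with it by replacing $U$ with a matrix whose singular values are spread out, since such matrices concentrate well enough for a union bound over $J$. For an integer $\rho\geq1$, call a matrix $V$ with $M$ columns \emph{$\rho$-flat} if $\|V\|_F=1$ and $\|V\|_{op}^2\leq1/\rho$.

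\begin{lemma}\label{lem:conc}
Let $Z$ be an $M\times q$ standard Gaussian matrix with $q\geq16M$. With probability at least $1-2e^{-\rho M/2}$, every $\rho$-flat $V$ satisfies $\frac12\sqrt q\leq\|VZ\|_F\leq\frac32\sqrt q$.
\end{lemma}

\begin{proof}
We may assume that $\rho$-flat matrices exist. The infimum and supremum of $\|VZ\|_F$ over them lie between $\sigma_M(Z)$ and $\sigma_1(Z)$, and they are $\rho^{-1/2}$-Lipschitz functions of $Z$. Use (F5), and (F1) with deviation $\sqrt M$.
\end{proof}

\begin{lemma}\label{lem:flat}
Suppose $\delta_k(U\Phi_J\Delta)\leq\delta$, where $\Delta$ is diagonal and $k\geq8\kappa^2$. Let $E\subset\R^M$ be a subspace of dimension at most $\rho$, and assume $|J|>\nu:=3k\exp(32\kappa^2\rho/k)$. Then there are a $\rho$-flat $V$ vanishing on $E$, a set $J'\subset J$ with $|J\setminus J'|\leq\nu$, and weights $w_j>0$, such that for $x$ supported on $J'$,
\begin{align}
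\|V\Phi x\|_2^2&\leq\kappa\sum_jw_jx_j^2&&\text{if }x\in\Sigma_k,\label{equ:up}\\
\|V\Phi x\|_2^2&\geq\frac1{2\kappa}\sum_jw_jx_j^2&&\text{if }x\in\Sigma_2.\label{equ:down}
\end{align}
\end{lemma}

\begin{proof}
Put $w_j=\|U\phi_j\|_2^2$. RIP gives $1-\delta\leq\Delta_{jj}^2w_j\leq1+\delta$, and hence
\begin{equation}\label{equ:bal}
\frac1\kappa\sum_jw_jx_j^2\leq\|U\Phi x\|_2^2\leq\kappa\sum_jw_jx_j^2
\end{equation}
for $x\in\Sigma_k$ supported on $J$. Let $P_1$ be the projection onto $UE$, and let $U_1=(I-P_1)U$. Let $P_2$ be the projection onto the first $\rho$ left singular vectors of $U_1$, or onto its range if the rank is smaller. Then $P=P_1+P_2$ is a projection of rank at most $2\rho$. Put $\theta_j=U\phi_j/\sqrt{w_j}$ and
$$J'=\{j\in J:\|P\theta_j\|_2^2<1/(4\kappa)\}.$$

To bound $|J\setminus J'|$, let $g$ be standard Gaussian in the range of $P$. By the upper bound in \eqref{equ:bal}, fewer than $k$ indices $j\in J$ satisfy
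\begin{equation}\label{equ:cap}
\langle g,\theta_j\rangle^2>\kappa\|g\|_2^2/k.
\end{equation}
Fix $j\in J\setminus J'$, and let $g_1$ be the coordinate of $g$ along $P\theta_j$. Then $\langle g,\theta_j\rangle^2\geq g_1^2/(4\kappa)$. Since $k\geq8\kappa^2$, inequality \eqref{equ:cap} holds whenever
$$\|g\|_2^2-g_1^2\leq4\rho\qquad\text{and}\qquad g_1^2>32\kappa^2\rho/k.$$
These events are independent. The first has probability at least $1/2$, and $\Pb(g_1^2>u)\geq e^{-u}/\sqrt2$ for $u\geq0$. So \eqref{equ:cap} has probability at least $k/\nu$. Summing over $j$ gives $|J\setminus J'|\leq\nu$.

In particular $J'$ is nonempty, so $U_1$ has rank greater than $\rho$. Obtain $V$ from $U_1$ by lowering its first $\rho$ singular values to $\sigma_\rho(U_1)$. Then $\|V\|_F^2\geq\rho\|V\|_{op}^2$, and
$$\|(I-P)Uy\|_2\leq\|Vy\|_2\leq\|U_1y\|_2\leq\|Uy\|_2\qquad\text{for all }y.$$
Thus $V$ vanishes on $E$ and satisfies \eqref{equ:up}. For $x\in\Sigma_2$ supported on $J'$ we have $\|PU\Phi x\|_2^2\leq\frac1{2\kappa}\sum_jw_jx_j^2$, which with \eqref{equ:bal} gives \eqref{equ:down}. Finally, rescale $V$ and the weights so that $\|V\|_F=1$.
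\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
\ \par\noindent\textbf{Step 1: Construction of $\Phi$}

Let $d=\lceil\log_2(N/M)\rceil$. For $0\leq l\leq d$, cut $\{1,\dots,N\}$ into consecutive intervals of length $2^l$, the last one possibly shorter. Regard these as the nodes at level $l$ of a binary forest, which has at most $M$ roots. For a node $v$, put $x(v)=\sum_{j\in v}x_j$. Define $H$ by $(Hx)_v=x(v)/\sqrt d$, where $v$ runs over the nodes at levels $1,\dots,d$. Its columns have norm $1$. Each row of \eqref{equ:model} is then white noise plus a branching random walk.

For $r\geq1$, put $\rho_r=\lceil130r\log N\rceil$. There are at most $N^{64rM}$ sequences $x_1,\dots,x_{16M}$ of nonzero, pairwise $H$-orthogonal vectors in $\{0,\pm1\}^N\cap\Sigma_{2r}$. By Lemma \ref{lem:conc}, outside an event of probability at most $\sum_r2N^{-rM}<1/2$,
\begin{equation}\label{equ:event}
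4\leq\sum_{i=1}^{16M}\frac{\|V\Phi x_i\|_2^2}{\|x_i\|_H^2}\leq36
\end{equation}
for every $r$, every such sequence and every $\rho_r$-flat $V$. Using Lemma \ref{lem:rnsp}, fix a robustly optimal $\Phi$ with this property.

\medskip\noindent\textbf{Step 2: Test vectors in an arbitrary set of columns}

Let $r,h\geq1$ be integers, let $b=r2^{h+2}$, and let $J'$ be any set of at least $33bM$ indices. Visit the nodes from the leaves upward. Whenever a node contains at least $b$ unused elements of $J'$, make all of them a group, and call that node the top of the group. Each group has between $b$ and $2b$ elements, and fewer than $b$ elements stay unused in each root. So there are at least $16M$ groups.

Vectors $x,x'$ that have coordinate sum zero and are supported on different groups are $H$-orthogonal. Indeed, suppose the group of $x$ was formed first. Then $x(v)\neq0$ only for nodes $v$ strictly below its top, and these nodes are disjoint from the later group.

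In the $i$th group, walk down from the top, always moving to a child that holds the most elements of the group. Let $v_1$ be the first node on the walk that misses at least $r$ elements of the group. Its parent holds more than $b-r\geq b/2$ of them, so $v_1$ holds at least $r2^h$. Continue the walk through $v_2,\dots,v_h$. The node $v_h$ holds at least $2r$ elements, so none of these nodes is a leaf. Choose distinct elements $j_1,\dots,j_r\in v_h$ and $j_1',\dots,j_r'\notin v_1$ of the group. With $e_j$ the standard basis vectors, put
$$z_{i,a}=e_{j_a}-e_{j_a'},\qquad x_i=\sum_{a=1}^rz_{i,a}.$$
Since $x_i(v_1)=\dots=x_i(v_h)=r$, we have
\begin{equation}\label{equ:test}
\|x_i\|_H^2\geq hr^2/d,\qquad\text{while}\qquad\|z_{i,a}\|_H^2\leq4.
\end{equation}

\medskip\noindent\textbf{Step 3: Large submatrices fail RIP}

Suppose $\delta_k(U\Phi_J\Delta)\leq\delta$. If $k<4200\kappa^2A$, the right side of \eqref{equ:tree} exceeds $N$. Otherwise put
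$$r=\Big\lfloor\frac k{4200\kappa^2A}\Big\rfloor,\qquad h=\Big\lfloor\frac{72\kappa^2d}r\Big\rfloor+1,\qquad b=r2^{h+2},$$
and assume that $|J|>3kM+33bM$. Apply Lemma \ref{lem:flat} with $\rho=\rho_r$ and $E=\{0\}$. Here $\nu\leq3kN^{1/A}\leq3kM$, so Step 2 applies to $J'$. As $2r\leq k$, the inequalities \eqref{equ:up} and \eqref{equ:down} give
$$\|V\Phi x_i\|_2^2\leq2\kappa^2\sum_{a=1}^r\|V\Phi z_{i,a}\|_2^2.$$
Sum over $16M$ groups. Use \eqref{equ:event} and \eqref{equ:test} for the sequence $(x_i)_i$, and for each sequence $(z_{i,a})_i$. The result is $4hr^2/d\leq288\kappa^2r$, which contradicts the choice of $h$. Since $d\leq2\log_2(N/M)$, we conclude that
$$|J|\leq3kM+264rM(N/M)^{144\kappa^2/r}\leq4kM(N/M)^{C\kappa^4A/k}.\qedhere$$
\end{proof}

For the last theorem we take $H$ sparse and use its rows as test vectors. Testing on rows is the usual way to show that a sparse matrix fails RIP \cite{NN}. Lemma \ref{lem:flat} lets us do so in the presence of $U$ and $\Delta$.

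\begin{proof}[Proof of Theorem \ref{thm:free}]
\ \par\noindent\textbf{Step 1: Construction of $H$}

Let $C_*$ be the absolute integer constant in \eqref{equ:H} below. Put $C_1=512C_*$, and fix an integer $\Lambda>4608\kappa^2C_*C_1$. Set
$$M'=C_1M,\qquad n=\Lambda M',\qquad t=\big\lceil\sqrt{8M'\log N}\,\big\rceil,\qquad k=2C_*\Lambda t.$$
The assumption $M\geq C(\delta)\log N$ ensures that $4\Lambda C_1\log N\leq t\leq M$. It suffices to find a robustly optimal $\Phi$ with $n_k^*(\Phi,\delta)<n$. By Lemma \ref{lem:rnsp} we may assume $N\geq n$.

Let $H$ be an $M'\times N$ matrix with i.i.d.\ symmetric entries, which have modulus $(2t)^{-1/2}$ with probability $t/M'$ and vanish otherwise. By Chernoff's bound, all its columns have squared norm in $[1/4,1]$, except with probability at most $2Ne^{-t/8}$.

Fix $J$ with $|J|=n$. The numbers of nonzero entries in a row and in a column of $H_J$ are binomial with means $\Lambda t$ and $t$. Since $t\geq\log N$, the expected largest row or column norm is $O(\sqrt\Lambda)$. By (F6), $\E\|H_J\|_{(t)}\leq\sqrt t\,\E\|H_J\|_{op}=O(\sqrt{\Lambda t})$, with an absolute implied constant that does not involve $C_1$. By (F1), $\|H_J\|_{(t)}$ exceeds its mean by $\sqrt{\Lambda t}$ with probability at most $e^{-\Lambda t^2/4}\leq N^{-2n}$. A union bound lets us fix $H$ with the stated column norms and with
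\begin{equation}\label{equ:H}
\|H_J\|_{(t)}^2\leq C_*\Lambda t\qquad\text{for all }|J|\leq n.
\end{equation}

\medskip\noindent\textbf{Step 2: Test vectors and the choice of $\Phi$}

Let $n/2\leq|J'|\leq n$. Let the columns of $X=X(J')$ be those rows of $H_{J'}$ that have at most $k$ nonzero entries, extended by zero to $\R^N$. Every other row has squared norm greater than $C_*\Lambda$. By \eqref{equ:H} there are fewer than $t$ such rows, and their squared norms sum to at most $C_*\Lambda t$. Using \eqref{equ:H} again,
$$\sum_{i>t}\sigma_i(X)^2\geq\frac n8-2C_*\Lambda t\geq\frac{\Lambda M'}{16},\qquad\sigma_i(X)^2\leq C_*\Lambda\quad(i>t).$$
The matrix $X$ has at most $M'$ columns. So at least $M'/(32C_*)=16M$ of its squared singular values are at least $\Lambda/32$.

Now $X^TX$ consists of some of the rows of $HX$. Hence the Gram matrix of the columns of $X$ for $\langle\cdot,\cdot\rangle_H$ dominates $(X^TX)^2$, and it has $16M$ eigenvalues $\lambda_i\geq(\Lambda/32)^2$. Let the columns of $O$ be corresponding orthonormal eigenvectors. For $\Phi$ as in \eqref{equ:model},
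$$\Phi XO=M^{-1/2}Z(J')\,\mathrm{diag}(\sqrt{\lambda_i}),$$
where $Z(J')$ is an $M\times16M$ standard Gaussian matrix.

Apply Lemma \ref{lem:conc} with $\rho=t$ to $\Gamma$, to all $G_J$ with $|J|=n$, and to all $Z(J')$. The total failure probability is at most $6N^ne^{-tM/2}\leq6N^{-n}$. By Lemma \ref{lem:rnsp}, we can fix a robustly optimal $\Phi$ for which all these estimates hold. In particular,
\begin{equation}\label{equ:big}
\|V\Phi X(J')\|_F\geq\Lambda/16\qquad\text{for all such }J'\text{ and all $t$-flat }V.
\end{equation}

\medskip\noindent\textbf{Step 3: No $n$ columns can be given RIP}

Suppose $|J|=n$ and $\delta_k(U\Phi_J\Delta)\leq\delta$. Let $\Pi$ be the projection onto the first $t$ left singular vectors of $H_J$. Apply Lemma \ref{lem:flat} with $\rho=t$ and with $E$ the range of $\Gamma\Pi$. Here $\nu\leq9k\leq n/2$, so $|J'|\geq n/2$. Since $V\Gamma\Pi=0$ and $\|(I-\Pi)H_J\|_{op}^2\leq C_*\Lambda$,
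$$\|V\Phi_J\|_F\leq M^{-1/2}\Big(\|VG_J\|_F+\sqrt{C_*\Lambda}\,\|V\Gamma\|_F\Big)\leq3\sqrt{C_*C_1\Lambda}.$$
The columns of $X(J')$ belong to $\Sigma_k$, and its rows have norm at most $1$. By \eqref{equ:up} and \eqref{equ:down},
$$\|V\Phi X(J')\|_F^2\leq\kappa\sum_{j\in J'}w_j\leq2\kappa^2\|V\Phi_J\|_F^2\leq18\kappa^2C_*C_1\Lambda.$$
Together with \eqref{equ:big} this gives $\Lambda\leq4608\kappa^2C_*C_1$, contrary to the choice of $\Lambda$.
\end{proof}

\end{document}
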